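# Betting on Definite Upside: The Batch Size Needed to Affirm Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations must one bet see before it can favor the claim that one prospect stochastically dominates another? We answer this question for batches of i.i.d. pairs, with arbitrary dependence within each pair. Under the null, the gap between the two CDFs is nonpositive at one of $k\ge2$ thresholds. Under the alternative, it is at least $\varepsilon\le1/4$ at all of them. With $K=\min\{k,\varepsilon^{-1/2}\}$, the smallest batch that admits an e-variable with positive e-power against every alternative has size of order
$$K\log K\,\log\frac{e}{\varepsilon K^2}.$$
For real outcomes compared on an interval, the order is $\varepsilon^{-1/2}\log(1/\varepsilon)$. We find the leading constant for three categories as $\varepsilon\to0$, and also when $k\to\infty$ and $\varepsilon k^2\to0$.

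For finite $k$, this batch size is exactly where dominance becomes testable if the law may change between batches. Much longer batches still leave the problem hard: for fixed $k$ and batch size $\varepsilon^{-\beta}$, with $0<\beta<2$ fixed, it takes $\exp\{\Theta(\log^2(1/\varepsilon))\}$ batches. The proof also shows that the intersection of $k$ majorities on disjoint blocks of $N$ bits has threshold degree $\Theta(k\log k\log N)$ for $2\le k\le N^{1/4}$.

## 1 Introduction

A prospect $Y$ dominates a prospect $X$ in the sense of *first-order stochastic dominance (SD)* if the gap $\Delta(z)=F_X(z)-F_Y(z)$ is nonnegative at every threshold $z$. Arnold, Choe, Scarsini and Tsetlin (2026) distinguish two sequential questions about this gap. To show that $Y$ has *some* upside, it suffices to find one threshold where the gap is positive. They do so by betting on one pair at a time, and their bets remain valid when the law of the data changes. To show that $Y$ has a *definite* upside, one must test
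$$\mathcal H:\ \Delta(z)\le0\text{ for some }z\qquad\text{vs.}\qquad\mathcal Q(\varepsilon):\ \Delta(z)\ge\varepsilon\text{ for all }z,\tag{1}$$
where $z$ ranges over the thresholds of interest.

Arnold et al. observe that no single-pair e-variable has positive e-power against all dominant alternatives. They therefore test (1) with a minimum of threshold-wise e-processes, or with CDF bands. Both methods rely on the failing threshold staying in place. If dominance fails at a low threshold on some days and at a high threshold on others, the pooled data can show dominance that holds on no day.

Betting on a *batch* of pairs, such as the data from one day, would remove this difficulty. We determine how large the batch must be. Write $n^\star(k,\varepsilon)$ for the smallest size at which some e-variable for $\mathcal H$ has positive e-power throughout $\mathcal Q(\varepsilon)$. Our results are the following.

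(a) **The order in every regime.** We determine $n^\star(k,\varepsilon)$ up to absolute constants for all $2\le k\le\infty$ and $\varepsilon\le1/4$.

(b) **Two exact constants.** With three categories, $n^\star\sim(\sqrt2/\pi)\log(1/\varepsilon)$ as $\varepsilon\to0$. If $k\to\infty$ and $\varepsilon k^2\to0$, then $n^\star\sim\pi^{-2}k\log k\,\log(1/(\varepsilon k^2))$.

(c) **A threshold for all tests.** Let $k$ be finite and let the law change between batches. From size $n^\star$ on, there is an anytime-valid test of power one. Below it, a null and an alternative generate the same law for the entire data stream.

(d) **The cost above the threshold.** For finite $k$ and batch sizes sufficiently far above $n^\star$ and below $\varepsilon^{-2}$, we determine the logarithm of the number of batches needed, up to absolute constants.

*Outline.* Section 2 fixes notation and reviews earlier work. Section 3 states the results, reduces them to a problem about polynomials, and solves that problem. Section 4 gives an application to Boolean functions, and Section 5 concludes. The longer proofs are in Appendix A.

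## 2 Background and related work

### 2.1 Notation and the non-SD null

Let $P$ be the joint law of $(X,Y)$. Put $D(z)=\mathbf 1(X\le z)-\mathbf 1(Y\le z)$, so that $\Delta(z)=\mathbb E_PD(z)$.

For finite $k$, outcomes lie in $\{0,\dots,k\}$, the thresholds are $0,\dots,k-1$, and we write $\Delta_j=\Delta(j-1)$. The case $k=\infty$ means real outcomes with thresholds $z\in[0,1]$, as in restricted SD. In both cases, $\mathcal H$ and $\mathcal Q(\varepsilon)$ consist of all joint laws that satisfy the conditions in (1).

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. The Chebyshev polynomial of degree $m$ is $T_m$.

### 2.2 Preliminaries on batched e-variables

A batch consists of $n$ i.i.d. pairs. A nonnegative function $E$ of a batch is an *e-variable* if $\mathbb E_PE\le1$ for all $P\in\mathcal H$. Its *e-power* at $Q$ is $\mathbb E_Q\log E$.

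**Definition 1.** The *critical batch size* $n^\star(k,\varepsilon)$ is the least $n$ for which some e-variable has positive e-power at every $Q\in\mathcal Q(\varepsilon)$.

Arnold et al. use a strict inequality in the null. This gives the same e-variables, because an arbitrarily small contamination makes the inequality strict. Also, $n^\star$ is nondecreasing in $k$, including $k=\infty$. Indeed, a shorter scale can be placed in order inside a longer one, with its lowest category at the first threshold and its highest above the last.

To model change, suppose that batch $t$ has law $P_t^{\otimes n}$ given the past and a latent law $P_t$. The latent law may depend on the past and on outside randomness. A *drifting null* has $P_t\in\mathcal H$ for all $t$. A *drifting alternative* has $P_t\in\mathcal Q(\varepsilon)$ for all $t$.

Let $B^\star(n,k,\varepsilon)$ be the least number of batches with which some test has level $1/4$ under all drifting nulls and power $3/4$ under all drifting alternatives.

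### 2.3 Related work

Minimum statistics for the non-SD null go back to Kaur et al. (1994), and Davidson and Duclos (2013) explain the need for a restricted range. Lehmann (1952) showed that the analogous Gaussian quadrant problem has no nontrivial unbiased test.

Separation of convex hulls is the standard criterion for the existence of tests and e-variables (Kraft, 1955; Zhang et al., 2024). For i.i.d. data, Ram and Ramdas (2026) show that supermartingales on long enough blocks approach the optimal growth rate; see also Degenne and Serré (2026). These general results do not give the block length needed for (1).

Our polynomial problem is a continuous version of a question of Minsky and Papert (1969): what degree is needed to represent an intersection of halfspaces by the sign of one polynomial? For $k$ majorities on $N$ bits each, the rational approximation method of Beigel et al. (1995) gives degree $O(k\log k\log N)$. Klivans and Servedio (2008) use Chebyshev polynomials when there is a margin.

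For two majorities, O'Donnell and Servedio (2010) proved the lower bound $\Omega(\log N/\log\log N)$, and Sherstov (2013) proved $\Omega(\log N)$. Sherstov (2018) relates $k$-fold conjunctions to rational approximation with unequal numerator and denominator degrees, up to logarithmic factors.

Our general upper bounds adapt these constructions. The main new ingredient is the matching lower bound. We have not found its factor $\log k$ or its constant in the literature. For three categories we use the area bound for amoebas of Passare and Rullgård (2004). The matching construction uses the rational Harnack curves described by Kenyon and Okounkov (2006).

## 3 Affirming SD by betting on batches

### 3.1 The batch size as a threshold for testability

Say that a function $h$ of a batch has *margin* $\delta$ if $|h|\le1$, its expectation is at most $0$ on $\mathcal H$, and its expectation is at least $\delta$ on $\mathcal Q(\varepsilon)$. Let $\delta_n\ge0$ be the supremum of the margins at batch size $n$.

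**Proposition 1 (Testing under drift).**

(a) If $h$ has margin $\delta>0$, then $1+\delta h/2$ is an e-variable with e-power at least $\delta^2/4$ throughout $\mathcal Q(\varepsilon)$. Its running product is a test supermartingale under every drifting null. Under every drifting alternative, the product grows exponentially almost surely.

(b) Let $k<\infty$. Then $n\ge n^\star$ if and only if $\delta_n>0$, and in this case
$$\frac1{2\delta_n}\le B^\star\le\frac C{\delta_n^2}.\tag{2}$$
If $n<n^\star$, some drifting null and some drifting alternative give the data stream the same law.

*Proof.* Part (a) follows from $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ and the strong law for bounded martingale differences.

For (b), the uniform law on all pairs belongs to $\mathcal H$, so every e-variable $E$ is finite. Positive e-power at $Q$ implies $\mathbb E_QE>1$. Since $\mathcal Q(\varepsilon)$ is compact, a multiple of $E-1$ has positive margin whenever $E$ satisfies Definition 1. Together with (a), this proves the equivalence.

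The convex hulls of the null and alternative batch laws are compact. By the minimax theorem, their total variation distance equals
$$\max_{0\le f\le1}\Big\{\inf_{Q\in\mathcal Q(\varepsilon)}\mathbb E_Qf-\sup_{P\in\mathcal H}\mathbb E_Pf\Big\}\le\delta_n.$$
Choose two closest mixtures, and draw the $P_t$ independently from the corresponding mixing laws. The two laws of $B$ batches are then within distance $B\delta_n$. This gives the last assertion and the lower bound in (2). Azuma's inequality gives the upper bound. ∎

By Ville's inequality, rejecting when the product in (a) reaches $1/\alpha$ gives an anytime-valid test of level $\alpha$ and power one.

### 3.2 Main results

**Theorem 1 (The critical batch size).** Let $2\le k\le\infty$ and $0<\varepsilon\le1/4$.

(a) With $K=\min\{k,\varepsilon^{-1/2}\}$,
$$n^\star(k,\varepsilon)\asymp K\log K\,\log\frac e{\varepsilon K^2}.$$

(b) If $k\to\infty$ and $\varepsilon k^2\to0$, then
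$$n^\star(k,\varepsilon)=\frac{1+o(1)}{\pi^2}\,k\log k\,\log\frac1{\varepsilon k^2}.$$

(c) As $\varepsilon\to0$,
$$n^\star(2,\varepsilon)=\Big(\frac{\sqrt2}\pi+o(1)\Big)\log\frac1\varepsilon.$$

In particular, once there are three categories, no batch size works for all $\varepsilon$. The critical size is nevertheless far below the $\varepsilon^{-2}$ observations needed to estimate a gap to accuracy $\varepsilon$. The next theorem describes the range between these two sizes.

**Theorem 2 (The number of batches).** There is an absolute constant $C$ with the following property. Let $2\le k<\infty$ and $L=\log(1/(n\varepsilon^2))$. If $L\ge C\log k$ and $n\ge CkL\log k$, then
$$\log B^\star(n,k,\varepsilon)\asymp\log(1/\delta_n)\asymp kL^2\log k.$$

Thus, for fixed $k$, even batches of size $\varepsilon^{-1.99}$ leave every test with a sample size superpolynomial in $1/\varepsilon$. Without drift, order $\varepsilon^{-2}$ pairs suffice.

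### 3.3 From bets to polynomials

Let $2\le k<\infty$, and let $D_i(z)$ be the value of $D(z)$ on the $i$th pair of a batch. Then
$$\mathbb E_P[D_1(z_1)\cdots D_r(z_r)]=\Delta(z_1)\cdots\Delta(z_r).\tag{3}$$
Every polynomial of degree at most $n$ in the gaps is therefore the expectation of a bounded function of a batch. If the polynomial is nonpositive on $\mathcal H$ and positive on $[\varepsilon,1]^k$, then $n^\star\le n$.

For the converse, define $P_\Delta$ by placing

- mass $1/(4k)+\Delta_j$ at $(j-1,j)$, for $j=1,\dots,k$;
- mass $1/(4k)$ at $(k,0)$;
- the remaining mass at $(0,0)$.

This is a probability law with gap vector $\Delta$ whenever
$$\min_j\Delta_j\ge-\frac1{4k}\qquad\text{and}\qquad\sum_j(\Delta_j)_+\le\frac12.\tag{4}$$
It is affine in $\Delta$, so
$$p_h(\Delta)=\mathbb E_{P_\Delta}h\tag{5}$$
is a polynomial of total degree at most $n$. If $h$ has positive margin, then on the region (4) this polynomial is positive when all $\Delta_j\ge\varepsilon$ and nonpositive when some $\Delta_j\le0$.

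**Example 1.** Let $k=2$. The sure pairs $(0,1)$ and $(1,2)$ belong to $\mathcal H$, while their equal mixture has gaps $(1/2,1/2)$. Hence one pair is not enough for $\varepsilon\le1/2$. Now put $a=4/9$ and consider
$$4a\Delta_1-(\Delta_1+a-\Delta_2)^2.$$
This polynomial is symmetric in the two gaps, so it is nonpositive when either gap is nonpositive. By Heron's formula, it is positive when $\sqrt{\Delta_1},\sqrt{\Delta_2},2/3$ are the sides of a nondegenerate triangle. Hence $n^\star(2,\varepsilon)=2$ for $1/9<\varepsilon\le1/2$.

### 3.4 Constructing the bets

We use Zolotarev's theorem in the following form (Beckermann and Townsend, 2017, Section 3). For $0<a<b$ and $d\ge1$, there is a polynomial $g(x)=\prod_{i=1}^d(x+\xi_i)$, with all $\xi_i\in[a,b]$, such that
$$g(-x)^2\le4\exp\Big(-\frac{\pi^2d}{\log(4b/a)}\Big)g(x)^2,\qquad x\in[a,b].\tag{6}$$

**Proposition 2 (Finitely many thresholds).** Let $2\le k<\infty$ and $0<a<b\le2$. There is a polynomial on $\mathbb R^k$ that is positive on $[a,2]^k$, is nonpositive whenever some $x_j\le-a$, and has degree at most
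$$\pi^{-2}k\log(32k)\log(4b/a)+2k+Cb^{-1/2}\log k.$$

*Proof.* Put $\eta=(2k)^{-1/2}$, and take the least $d$ for which the factor in (6) is at most $\eta$. Let
$$S(x)=T_m(1+b-x)/T_m(1+b).$$
Then $|S|\le1$ on $[0,2]$ and $S\ge1$ on $(-\infty,0]$. Recall that $T_m(u)=\cosh(m\operatorname{arccosh}u)$ for $u\ge1$. Hence some $m\le Cb^{-1/2}\log k$ gives $S^2\le\eta$ on $[b,2]$ and $S^2\ge1/\eta$ on $(-\infty,-b]$.

Define the nonnegative polynomials
$$U(x)=g(x)^2,\qquad A(x)=\eta\,g(-x)^2S(x)^2.$$
Use (6) when $a\le|x|\le b$, and use $|g(-u)|\le g(u)$ for $u\ge0$ when $|x|>b$. This gives $A\le U/(2k)$ on $[a,2]$ and $A\ge U$ on $(-\infty,-a]$. The polynomial
$$p(x)=\prod_jU(x_j)-\sum_jA(x_j)\prod_{i\ne j}U(x_i)\tag{7}$$
therefore has the required signs. Its degree is at most $2dk+2m$. ∎

If $b=2$ and only points of $[-2,2]^k$ matter, the same proof works with $S\equiv1$.

For a continuum of thresholds, one observation in the batch can choose the threshold to be examined.

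**Proposition 3 (Real outcomes).** For $\varepsilon\le1/4$ and $k=\infty$, some function of at most $C\varepsilon^{-1/2}\log(1/\varepsilon)$ pairs has positive margin.

*Proof.* Let $A(x)=T_m(1+\varepsilon-x)^2/T_m(1+\varepsilon/2)^2$. Then $A\ge1$ for $x\le\varepsilon/2$. Some $m\le C\varepsilon^{-1/2}\log(1/\varepsilon)$ gives $A\le\varepsilon/8$ on $[\varepsilon,1]$. By (3),
$$\Psi(P)=\frac\varepsilon2-A(\Delta(0))-\int_{[0,1]}A(\Delta(z))\,dF_Y(z)$$
is the expectation of a bounded function of $2m+1$ pairs. On $\mathcal Q(\varepsilon)$ it is at least $\varepsilon/4$.

Suppose that $\Delta(z^*)\le0$ for some $z^*\in[0,1]$. If $\Delta(0)\le\varepsilon/2$, then $\Psi\le0$. Otherwise, let $z'$ be the supremum of the $z\in[0,z^*]$ with $\Delta(z)>\varepsilon/2$. By right continuity, $\Delta\le\varepsilon/2$ on $[z',z^*]$, and hence $\Delta(z'-)\ge\varepsilon/2$. It follows that
$$P(z'\le Y\le z^*)\ge\Delta(z'-)-\Delta(z^*)\ge\varepsilon/2,$$
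so again $\Psi\le0$. ∎

The exact constant for three categories needs a different construction, which is given in Appendix A.2.

**Proposition 4 (Three categories).** As $\varepsilon\to0$, there are polynomials of degree at most $(\sqrt2/\pi+o(1))\log(1/\varepsilon)$ that are positive on $[\varepsilon,1]^2$ and nonpositive outside $(0,\infty)^2$.

### 3.5 Why smaller batches fail

The *amoeba* of a nonzero polynomial $p(z,w)$ is the set of points $(\log|z|,\log|w|)$ with $p(z,w)=0$ and $zw\ne0$. Passare and Rullgård (2004) prove that its area is at most $\pi^2$ times the area of the Newton polygon of $p$. For total degree $n$, the area is thus at most $\pi^2n^2/2$.

**Lemma 1 (Two variables).** Let $R>1$. If a real polynomial $p$ is positive on $[1,R]^2$ and nonpositive on the reflections of this square in the other three quadrants, then $\deg p\ge(\sqrt2/\pi)\log R$.

*Proof.* Fix $(x,y)\in[1,R]^2$, and suppose that $p$ has no zero with $|z|=x$ and $|w|=y$. Then the number of zeros of $p(\cdot,w)$ in $|z|<x$ is constant on the circle $|w|=y$.

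For real $w$, the nonreal zeros come in pairs. The number is therefore odd at $w=y$, where $p(-x,y)<0<p(x,y)$. It is even at $w=-y$, where both values are negative. This contradiction shows that the amoeba contains $[0,\log R]^2$. The area bound gives the claim. ∎

The following theorem is the main technical result.

**Theorem 3 (Many variables).** For every $\gamma>0$ there is $C_\gamma$ such that the following holds whenever $k\ge C_\gamma$ and $R\ge C_\gamma k^2$. Let
$$\Omega=\Big\{x\in\mathbb R^k:\ x_j\in[-R/k^2,-1]\cup[0,\infty)\text{ for all }j,\quad\sum_j(x_j)_+\le R\Big\}.$$
If a nonzero real polynomial $p$ is nonnegative on $\Omega\cap[0,\infty)^k$ and nonpositive on the rest of $\Omega$, then
$$\deg p\ge\frac{1-\gamma}{\pi^2}\,k\log k\,\log\frac R{k^2}.$$

The proof, in Appendix A.1, tilts a product measure by $|p|$. Under the tilted law, the sign conditions allow only a vanishing fraction of the coordinates to have intermediate size. A low degree forces a fixed fraction of them to have such a size.

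*Proof of Theorem 1.* We begin with the upper bounds. For $k\le\varepsilon^{-1/2}$, apply Proposition 2 with $x_j=\Delta_j-\varepsilon/2$, $a=\varepsilon/2$ and $b=k^{-2}$. This gives
$$n^\star\le\pi^{-2}k\log(32k)\log\frac8{\varepsilon k^2}+Ck\log k,$$
which proves the upper bound in (b), and in (a) for these $k$. Proposition 3 and monotonicity cover larger $k$. Proposition 4 gives the upper bound in (c).

For the lower bounds, take $n=n^\star$ and a function $h$ with positive margin. When $k=2$, Lemma 1 applied to (5) gives
$$n^\star(2,\varepsilon)\ge\frac{\sqrt2}\pi\log\frac1{8\varepsilon}.\tag{8}$$
This completes (c).

For general finite $k$, put $\Delta_j=\varepsilon(1+x_j)$ and $R=1/(4\varepsilon)$. If $R\ge k^2$, every $x\in\Omega$ satisfies (4). Theorem 3 applied to (5) then completes (b).

It remains to prove the lower bound in (a). If $K$ is below a large absolute constant, use (8), monotonicity and $n^\star\ge1$. Otherwise, use monotonicity and Theorem 3 with $\gamma=1/2$ and $\lfloor cK\rfloor$ thresholds, for a sufficiently small $c$. ∎

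**Remark 1 (Independent prospects).** The product of the marginals of $P_\Delta$ has the same gaps and is quadratic in $\Delta$. If both hypotheses are restricted to independent $X$ and $Y$, the lower bounds in Theorem 1 therefore lose at most a factor of two.

**Remark 2 (Other conjunctions).** Proposition 2 and (3) use only that the scores lie in $[-1,1]$. For $k\le\varepsilon^{-1/2}$, Theorem 1 thus also holds for affirming that all $k$ means of an arbitrary random vector in $[-1,1]^k$ are positive, as in a trial with co-primary endpoints.

## 4 Application: Intersections of majorities

The *threshold degree* of a Boolean function is the least degree of a real polynomial that is positive on its true inputs and negative on its false inputs.

**Corollary 1.** Let $N$ be odd and $2\le k\le N^{1/4}$. The conjunction of $k$ majorities on disjoint blocks of $N$ bits has threshold degree $\Theta(k\log k\log N)$. If $k\to\infty$ and $\log k=o(\log N)$, the degree is $(\pi^{-2}+o(1))\,k\log k\log N$.

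*Proof.* For the upper bound, apply Proposition 2 to the block averages of $\pm1$ bits, with $a=1/N$ and $b=2$. Then subtract a small constant.

For bounded $k$, the lower bound is the $\Omega(\log N)$ theorem of Sherstov (2013). For large $k$, let $n$ be the threshold degree. Averaging over permutations within blocks gives a polynomial $q$ of degree at most $n$ in the numbers of ones, with the same signs.

Let $U_0,\dots,U_n$ be independent and uniform on $[0,1]$, and round a real number $y$ to $\lfloor y+U_0+\dots+U_n\rfloor$. For $i\le n$, the $i$th moment of the rounded value is a polynomial in $y$ of degree at most $i$. Indeed, its $(n+1)$st derivative is the $(n+1)$st forward difference of $\lfloor y\rfloor^i$, which vanishes, and the moment grows at most like $|y|^i$.

Round the numbers $y_j=N/2+(n+2)(1+2x_j)$ independently, and take the expectation of $q$. The result has degree at most $n$ in $x$. It satisfies the sign conditions of Theorem 3 with $R=N/(10(n+2))$, since rounding moves each number by at most $n+1$.

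The upper bound on $n$ gives $\log(R/k^2)\ge\log N-3\log k-O(\log\log N)$. Both lower bounds follow. ∎

## 5 Discussion

Detecting an upside and affirming a definite upside place different demands on the stability of the data. The first can be done one pair at a time. For the second, on a finite scale, the law must stay fixed for $n^\star$ pairs, and no number of shorter batches can compensate.

The bets constructed here establish what is possible, but their margins are very small. In the range covered by Theorem 2, this cannot be avoided. We have not determined the leading constant of $n^\star$ for fixed $k\ge3$ or for real outcomes. Theorem 2 also leaves open the number of batches needed for real outcomes.

# Appendix

## A Omitted proofs

### A.1 Proof of Theorem 3

We use a standard extrapolation bound. There is an absolute constant $C_0>1$ such that every univariate polynomial $g$ of degree at most $m$, where $m\ge1$, satisfies
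$$|g(e^v)|\le(C_0e^v)^m\int_{-1}^0|g(e^u)|\,du,\qquad v\ge0.\tag{9}$$
It follows by expanding $g$ in Legendre polynomials on $[1/e,1]$.

Fix $\gamma<1/10$. It suffices to prove the theorem with the factor $1-8\gamma$. Throughout, $k$ and $R/k^2$ exceed bounds that depend only on $\gamma$. Set
$$\rho=\frac R{1+e^6C_0},\qquad\ell=\log\frac\rho{k^2},\qquad\lambda=\frac{1-2\gamma}{\pi^2}\log k,\qquad y_0=(1-5\gamma)\ell.$$
The sign conditions give $n:=\deg p\ge1$. Suppose, for a contradiction, that $n\le\lambda ky_0$.

Choose $W=W(\gamma)$ so that planar Brownian motion from the origin leaves $(-W,W)\times(-\pi,\pi)$ through a vertical side with probability $\gamma$. Put
$$s_0=W+4,\qquad\ell_1=(1-\gamma)\ell,\qquad J=[W,\ell_1-W],\qquad\nu=4\lambda k\ell,\qquad M=e^{(\pi^2/2+\gamma)\lambda},$$
and define
$$G(t)=\frac\lambda2(t-s_0)^2,\qquad V(t)=G(t)+\nu\log(1+e^t/\rho).$$
Let $\mu_+$ be the image of $e^{-V(t)}dt$ on $\mathbb R$ under $t\mapsto e^t$. Let $\mu_-$ be the image of $e^{-G(t)}dt$ on $[0,\ell_1]$ under $t\mapsto-e^t$. These are modified log-normal weights, in the spirit of Stieltjes' example of moment indeterminacy. For a univariate polynomial $f$, write $\|f\|=\int|f|\,d\mu_+$.

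**Claim 1:** Every univariate polynomial $f$ satisfies
$$\int|f|\,d\mu_-\le M\|f\|,\tag{10}$$
$$\int_{\log x\in J}|f|\,d\mu_+\le M^{1+\gamma}\Big(\int|f|\,d\mu_-\Big)^{1-\gamma}\|f\|^\gamma,\tag{11}$$
$$|f(x)|\le3e^{6\lambda}\|f\|\qquad\text{for }0<x\le e^W.\tag{12}$$

*Proof:* Define
$$m(\theta)=\int_0^{\ell_1}|f(e^{s+i\theta})|\,e^{-G(s)}\,ds.$$
For $0<\theta<2\pi$, let $\xi$ be the real part of the point where Brownian motion from $i\theta$ leaves the strip $0<\operatorname{Im}\zeta<2\pi$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=\theta(2\pi-\theta)\le\pi^2$. The function $\log|f(e^\zeta)|$ is subharmonic and grows at most linearly, so
$$\log|f(e^{s+i\theta})|\le\mathbb E\log|f(e^{s+\xi})|.$$

The function $2\log|1+\sqrt{-z/\rho}|$ is harmonic off $[0,\infty)$, has logarithmic growth, and has boundary values $\log(1+z/\rho)$. Therefore $\mathbb E\log(1+e^{s+\xi}/\rho)\le2\sqrt{e^s/\rho}$. For $s\le\ell_1$ and large $\ell$, it follows that
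$$\mathbb EV(s+\xi)\le G(s)+\frac{\lambda\pi^2}2+8\lambda\ell e^{-\gamma\ell/2}\le G(s)+\log M.$$
Jensen's inequality now gives
$$|f(e^{s+i\theta})|\,e^{-G(s)}\le M\,\mathbb E\big[|f(e^{s+\xi})|\,e^{-V(s+\xi)}\big].$$
Integrating over $s$ yields $m(\theta)\le M\|f\|$. By continuity and periodicity, this holds for all $\theta$. The case $\theta=\pi$ is (10).

For (11), consider the entire function $g(\zeta)=f(e^\zeta)e^{-G(\zeta)}$. It satisfies
$$|g(s+i\theta)|=e^{\lambda\theta^2/2}\,|f(e^{s+i\theta})|\,e^{-G(s)}.$$
Let $\Xi$ be the exit point from the rectangle that defines $W$, and let $H$ be the event of a horizontal exit. By subharmonicity and Jensen's inequality,
$$|g(s)|\le\mathbb E\big[|g(s+\Xi)|\bigm|H\big]^{1-\gamma}\;\mathbb E\big[|g(s+\Xi)|\bigm|H^c\big]^\gamma.$$
For $s\in J$, the real part of $s+\Xi$ lies in $[0,\ell_1]$. Hölder's inequality therefore gives
$$\int_J|g(s)|\,ds\le e^{\lambda\pi^2/2}\,m(\pi)^{1-\gamma}(M\|f\|)^\gamma.$$
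Since $V\ge G$, this proves (11).

Finally, let $0<x\le e^W$ and $s\in[s_0,s_0+1]$. By the Poisson formula, $|f(x)|$ is at most three times the average of $|f|$ on the circle of radius $e^s$. Integrating over $s$ gives $|f(x)|\le3e^{\lambda/2}M\|f\|$, which implies (12). ∎

**Claim 2:** If $\mu$ is a product of $k$ factors, each equal to $\mu_+$ or $\mu_-$, then
$$\int_{\Omega^c}|p|\,d\mu\le e^{-\nu}\int|p|\,d\mu.\tag{13}$$

*Proof:* Only the constraint $\sum_j(x_j)_+\le R$ can fail. Put $x_0=e^{s_0}$ and $S=\sum_j(x_j-x_0)_+$. We may assume that $kx_0\le\rho$. It then suffices to bound the probability that $S>e^6C_0\rho$ under the law proportional to $|p|\mu$.

Condition on the set $I$ of coordinates exceeding $x_0$, which we may take to be nonempty. Condition also on the other coordinates and on the ratios $(x_j-x_0)/S$ for $j\in I$. The conditional density of $v=\log(S/\rho)$ is proportional to
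$$|g(e^v)|\,\omega(v)\prod_{j\in I}(1+x_j/\rho)^{-\nu}.$$
Here $g$ is a polynomial of degree at most $n+k\le\nu/2$ that includes the Jacobian. The factor $\omega$ is nonincreasing, because $x^{-1}e^{-G(\log x)}$ decreases for $x\ge x_0$.

The product over $I$ is at least $e^{-2\nu}$ for $v\le0$, and at most $e^{-\nu v}$ for $v\ge0$. By (9), the normalized density at $v\ge0$ is at most
$$(C_0e^v)^{\nu/2}e^{2\nu-\nu v}.$$
Its integral over $v>6+\log C_0$ is at most $e^{-\nu}$. ∎

Normalize $p$ so that $|p|\mu_+^{\otimes k}$ is a probability measure. In the remaining claims, $\mathbb P$ and $\mathbb E$ refer to this measure, and $t_j=\log x_j$.

**Claim 3:** $\displaystyle\frac1k\sum_j\mathbb P(t_j\in J)\le4k^{-3\gamma/4}$.

*Proof:* By (10) and the Hahn–Banach theorem, there is a real function $\phi$ with $|\phi|\le1$ such that
$$\int f\phi\,d\mu_+=\frac1M\int f\,d\mu_-$$
for every univariate polynomial $f$. We use it to form a Riesz product. Expanding $p$ into monomials gives
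$$\int p(x)\prod_j(1+\phi(x_j))\,d\mu_+^{\otimes k}=\int p\,d\Big(\mu_++\frac{\mu_-}M\Big)^{\otimes k}.\tag{14}$$
The integrand on the left is nonnegative on $\Omega$. By (13), the left side is at least $-2^ke^{-\nu}\ge-1$.

Expand the product measure on the right. The term with no factor $\mu_-$ contributes at most $1$. For every other product $\mu$, the sign condition and (13) give $\int p\,d\mu\le-\frac12\int|p|\,d\mu$.

Let $\beta_j$ be the integral of $|p|$ with $\mu_-$ in coordinate $j$ and $\mu_+$ elsewhere. Dropping the terms with two or more factors $\mu_-$, we obtain $-1\le1-\sum_j\beta_j/(2M)$. Hence $\sum_j\beta_j\le4M$.

Apply (11) in coordinate $j$, and integrate over the other coordinates using Hölder's inequality. This gives $\mathbb P(t_j\in J)\le M^{1+\gamma}\beta_j^{1-\gamma}$. By concavity,
$$\frac1k\sum_j\mathbb P(t_j\in J)\le M^{1+\gamma}(4M/k)^{1-\gamma}\le4M^2k^{\gamma-1}.$$
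The claim follows from $M^2=k^{(1-2\gamma)(1+2\gamma/\pi^2)}\le k^{1-7\gamma/4}$. ∎

**Claim 4:** $\displaystyle\frac1k\sum_j\mathbb P(t_j\in J)\ge\gamma$.

*Proof:* By (12), the density of $t_j$ is at most $3e^{6\lambda-G(t)}$ for $t\le W=s_0-4$. Hence
$$\mathbb E\big[(s_0-t_j)\mathbf 1(t_j<W)\big]\le3e^{-2\lambda}/\lambda.$$
For large $k$, this gives $\mathbb P(t_j<W)\le\gamma$ and $\mathbb E(s_0-t_j)_+\le5$.

Next, let $y=k^{-1}\sum_j(t_j-s_0)$, and condition on the differences $t_j-t_1$. The conditional density of $y$ is proportional to
$$|g(e^y)|\,e^{-\lambda ky^2/2}\,\omega(y),$$
where $g$ is a polynomial of degree at most $n$ and $\omega$ is nonincreasing.

Compare with the interval $[y_0-1,y_0]$ using (9). Since $n\le\lambda ky_0$, the normalized density at $y_0+v$, for $v\ge0$, is at most
$$C_0^n\,e^{nv-\lambda ky_0v-\lambda kv^2/2}\le\exp\big\{\lambda k(\ell\log C_0-v^2/2)\big\}.$$
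It follows that $\mathbb Ey\le y_0+\sqrt{2\ell\log C_0}+1$. For large $\ell$, therefore,
$$\frac1k\sum_j\mathbb E(t_j-s_0)_+\le\mathbb Ey+5\le(1-4\gamma)\ell.$$
Also, $\ell_1-W-s_0\ge(1-2\gamma)\ell$. Markov's inequality gives
$$\frac1k\sum_j\mathbb P(t_j>\ell_1-W)\le\frac{1-4\gamma}{1-2\gamma}\le1-2\gamma.$$
Combining the two tail bounds proves the claim. ∎

Claims 3 and 4 contradict each other for large $k$. Hence $n>\lambda ky_0$, which is at least $(1-8\gamma)\pi^{-2}k\log k\,\log(R/k^2)$ when $R/k^2$ is large. ∎

### A.2 Proof of Proposition 4

Let $P_0,P_1,P_2$ be real polynomials of degree $d$ with simple real roots. Assume that their root sets lie in three disjoint arcs of the circle $\mathbb R\cup\{\infty\}$. Define
$$z=(P_1/P_0)^2,\qquad w=(P_2/P_0)^2,\qquad\Lambda=(\log|z|,\log|w|),$$
and let $\mathbb H$ be the upper half-plane. Claims 1 and 2 are basic properties of rational Harnack curves, which we prove for completeness.

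**Claim 1:** On $\mathbb H$, the map $\Lambda$ is injective and has an invertible differential.

*Proof:* A nontrivial real linear combination of $\log z$ and $\log w$ has the form
$$\Phi(\zeta)=\text{const}+\sum_ic_i\log(\zeta-\xi_i),\qquad\sum_ic_i=0.$$
The roots with positive coefficients and those with negative coefficients lie in two disjoint arcs. After a Möbius automorphism of $\mathbb H$, we may assume that $c_i\xi_i>0$ whenever $c_i\ne0$. Then
$$\frac{d\Phi}{d\log\zeta}=\sum_i\frac{c_i\xi_i}{\zeta-\xi_i}$$
has negative imaginary part. The variable $\log\zeta$ ranges over a convex strip, so $\Phi$ is injective and has nonzero derivative.

If $\Lambda$ took the same value at two points, the increments of $\log z$ and $\log w$ between them would both be purely imaginary. Some nontrivial real combination of the increments would then vanish, which is impossible. The same argument applies to the differential. ∎

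Define, with both polynomials taken to have formal degree $2d$,
$$p(x,y)=-\operatorname{Res}_\zeta\big(xP_0^2-P_1^2,\ yP_0^2-P_2^2\big).$$
The resultant is, up to sign, the determinant of the $2d\times2d$ Bézout matrix. That matrix is bilinear and alternating in its two arguments, so it is affine in $(x,y)$. Thus $\deg p\le2d$.

**Claim 2:** The polynomial $p$ is nonzero, nonpositive outside $(0,\infty)^2$, and nonnegative on $\exp\Lambda(\mathbb H)$.

*Proof:* If the leading coefficient $\kappa$ of $xP_0^2-P_1^2$ is nonzero, then
$$p(x,y)=-\kappa^{2d}\prod_{\zeta:\,z(\zeta)=x}P_0(\zeta)^2\,(y-w(\zeta)).\tag{15}$$
For $x<0$, the roots are nonreal and come in conjugate pairs, so $p\le0$. The case $y<0$ is symmetric, and the axes follow by continuity.

Now let $(x,y)=(|z(\zeta^*)|,|w(\zeta^*)|)$ with $\zeta^*\in\mathbb H$. Outside a null set of such points, $z(\zeta^*)$ is nonreal, $x\ne z(\infty)$, and $(x,y)$ is not the image of a point of $\mathbb R\cup\{\infty\}$. Assume these three conditions.

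For $\theta\in[0,\pi]$, count with multiplicity the solutions of $z(\zeta)=xe^{i\theta}$ that have $|w(\zeta)|<y$. By Claim 1, the count can change only when a solution passes through $\zeta^*$ or $\overline{\zeta^*}$. Exactly one of these points has $\arg z\in(0,\pi)$. The count changes by one there, because the differential is invertible.

At $\theta=\pi$ the count is even, by conjugation. So it is odd at $\theta=0$, and an odd number of real solutions of $z=x$ have $w<y$. The total number of real solutions is even, so an odd number have $w>y$. No factor in (15) vanishes, and hence $p(x,y)>0$. Continuity covers the excluded null set. ∎

**Claim 3:** For every $\sigma<\pi/\sqrt2$ and all large $d$, the $P_i$ can be chosen so that $\Lambda(\mathbb H)$ contains an axis-parallel square of side $2d\sigma$.

*Proof:* The square $\mathcal S=(0,\pi/\sqrt2)^2$ and the triangle $\mathcal T=\{a_1,a_2>0,\ a_1+a_2<\pi\}$ are bounded convex domains of equal area. By Brenier (1991) and Caffarelli (1992a,b), there is a smooth convex function $\varphi$ on $\mathcal S$ with $\det\nabla^2\varphi=1$ whose gradient extends to a homeomorphism $\overline{\mathcal S}\to\overline{\mathcal T}$. Write $\varphi_1,\varphi_2$ for its partial derivatives.

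We use Lewy's change of variable
$$\zeta=(s_1+\varphi_1)+i(s_2+\varphi_2).$$
By convexity, it is an orientation-preserving diffeomorphism on $\mathcal S$ and is injective on the closure. The matrix $(I-\nabla^2\varphi)(I+\nabla^2\varphi)^{-1}$ is symmetric, and it has trace zero because $\det\nabla^2\varphi=1$. Hence $(s_1-\varphi_1)-i(s_2-\varphi_2)$ is holomorphic in $\zeta$. So are
$$A=s_1+i\varphi_2\qquad\text{and}\qquad B=s_2-i\varphi_1.$$

The variable $\zeta$ ranges over a Jordan domain. By the Riemann and Carathéodory theorems, we may regard $A$ and $B$ as holomorphic on the unit disc and continuous on its closure. The map $(\operatorname{Re}A,\operatorname{Re}B)$ is a homeomorphism from the disc onto $\mathcal S$.

Along the unit circle, $(\varphi_1,\varphi_2)$ traverses the boundary of $\mathcal T$ once counterclockwise. The three sides thus give atomless probability measures $\mu_2,\mu_0,\mu_1$ on consecutive arcs, with
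$$d\varphi_1=\pi(\mu_2-\mu_0),\qquad d\varphi_2=\pi(\mu_0-\mu_1).$$
The Schwarz formula, integrated by parts, yields
$$\operatorname{Re}A(\zeta)=c_1+\int\log|\zeta-\xi|\,d(\mu_1-\mu_0)(\xi),$$
$$\operatorname{Re}B(\zeta)=c_2+\int\log|\zeta-\xi|\,d(\mu_2-\mu_0)(\xi).$$

Approximate each $\mu_i$ weakly by the uniform measure on $d$ distinct interior points of its arc. The resulting maps converge locally uniformly to $(\operatorname{Re}A,\operatorname{Re}B)$. By stability of the winding number, their images eventually contain any given compact subset of $\mathcal S$.

Finally, send the disc to $\mathbb H$ by a Möbius map that keeps these $3d$ points finite. Let their images be the roots of the $P_i$. Up to a translation, the approximating map becomes $\Lambda/(2d)$. ∎

To finish, take the least $d$ with $2d\sigma\ge\log(2/\varepsilon)$. After rescaling $x$ and $y$, Claims 2 and 3 give a nonzero $p$ that is nonnegative on $[\varepsilon/2,1]^2$ and nonpositive outside $(0,\infty)^2$. The polynomial
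$$\int_{1/2}^1\int_{1/2}^1p(ux,vy)\,du\,dv$$
has degree at most $2d$. It is strictly positive on $[\varepsilon,1]^2$ and nonpositive outside $(0,\infty)^2$. Letting $\sigma\uparrow\pi/\sqrt2$ proves the proposition. ∎

### A.3 Proof of Theorem 2

By (2), it suffices to prove the statement about $\delta_n$.

**Claim 1:** $\delta_n\le\exp(-ckL^2\log k)$.

*Proof:* We first record a consequence of Section 3.5. Let $R\ge k^{C'}$ for a large absolute constant $C'$. Suppose that a polynomial is positive on $[1,R]^k$ and nonpositive at every point of $[-R,R]^k$ with a nonpositive coordinate. Then its degree is at least
$$m_0=ck\log k\,\log R.\tag{16}$$
For large $k$, this is Theorem 3 after a shift by one. For bounded $k$, fix all but two coordinates and use Lemma 1.

Let $h$ have margin $\delta>0$, and extend (5) to complex $\Delta$. Write $P_0$ for $P_\Delta$ at $\Delta=0$. The entries of $P_\Delta-P_0$ sum to zero, so the Cauchy–Schwarz inequality gives
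$$|p_h(\Delta)|\le\Big(\sum|P_\Delta|\Big)^n\le\Big(1+\sum\frac{|P_\Delta-P_0|^2}{P_0}\Big)^{n/2}\le\big(1+6k^2\|\Delta\|_\infty^2\big)^{n/2},$$
where the sums run over the support of $P_0$. Hence $|p_h|\le3$ on the complex polydisc of radius $\rho=1/(2k\sqrt n)$. By Cauchy's estimate, its homogeneous part of degree $i$ is bounded by $3(\|\Delta\|_\infty/\rho)^i$.

Put $R=\sqrt{\rho/\varepsilon}$. If the constant in the theorem is large enough, then $R\ge e^{L/8}\ge k^{C'}$. On the cube $\|\Delta\|_\infty\le\varepsilon R=\rho/R$, condition (4) holds. On that cube, the Taylor polynomial of degree $m$ differs from $p_h$ by at most $6R^{-m-1}$.

If $\delta>12R^{-m-1}$, then this Taylor polynomial minus $\delta/2$, as a function of $\Delta/\varepsilon$, has the signs required for (16). That is impossible for $m=\lceil m_0\rceil-1$. Therefore $\delta\le12R^{-m_0}$, which proves the claim. ∎

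**Claim 2:** $\delta_n\ge\exp(-CkL^2\log k)$.

*Proof:* Take the polynomial (7) with $a=e^{-L}/2$, $b=2$ and $S\equiv1$, and substitute $x_j=u_j-a$. Its degree is at most $r=2dk=O(kL\log k)$. It is nonpositive at points of $[-1,1]^k$ with some $u_j\le0$, and it is at least $e^{-Lr}/2$ on $[e^{-L},1]^k$. The sum of the absolute values of its coefficients is at most $(k+1)4^r$.

The assumption on $n$ gives $n\ge r$. Form $r$ disjoint sub-batches of size $m$, where $m$ is the largest odd integer not exceeding $n/r$. Then $m\ge n/(3r)$.

On each sub-batch, evaluate the multilinear extension of the $\pm1$ majority function at the scores $D_i(j-1)$. The result lies in $[-1,1]$ and has expectation $f(\Delta_j)$, where $f(u)$ is the expected majority of $m$ independent signs of mean $u$. We have $f(0)=0$ and
$$f'(u)=m\binom{m-1}{(m-1)/2}\Big(\frac{1-u^2}4\Big)^{(m-1)/2}.$$
Thus $f$ is increasing. Since $m\varepsilon^2\le1$ and $L\ge C\log k$,
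$$f(\varepsilon)\ge c\varepsilon\sqrt m\ge\frac{c\,e^{-L/2}}{\sqrt{3r}}\ge e^{-L}.$$

Apply (3) to these sub-batch scores, and divide by the coefficient bound. The resulting function has margin at least
$$\frac{(e^{-L}/4)^r}{2(k+1)}\ge\exp(-CkL^2\log k).$$
This proves the claim and the theorem. ∎
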